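\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathscr G}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\UU}{\mathrm U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[The cost of reordering in metric groups]{The cost of reordering independent\\ random variables in metric groups}
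\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ independent symmetric random variables in a separable group with a bi-invariant metric, each equal to the identity with probability at least $1/2$. Let $U_n$ be the largest distance from the identity reached by their partial products. We ask by what factor $\E[U_n^q]^{1/q}$ can grow when the variables are permuted. In Banach spaces this factor is bounded. For fixed $q>0$ we find its exact order, in the worst case over the dimension, for four standard families of groups. It is $1$ for symmetric groups with the Hamming metric, $\log n$ for unitary groups with the operator norm, $n^{1/3}$ for unitary groups with the Hilbert--Schmidt norm, and $n$ for general linear groups with the rank metric. In the Hilbert--Schmidt case we also show that, for the mean square distance of the product from the identity, a uniformly random order is as bad as the worst order up to an absolute constant. As a consequence of our examples, reordering can destroy the almost sure convergence of such products in complete separable metric groups.
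\end{abstract}
\maketitle

\section{Introduction and main results}

Khare and Rajaratnam \cite{KR1,KR2} showed that several tail and moment inequalities for sums of independent vectors survive when one keeps only an associative operation and an invariant metric. This paper concerns a feature that appears at that level of generality: the product of the variables depends on their order. We measure how much its size does. Since symmetric variables are needed, we work in groups.

\begin{definition}
A \textit{metric group} is a group $\G$ with a metric $d$ such that $d(ac,bc)=d(a,b)=d(ca,cb)$ for all $a,b,c\in\G$. All metric groups below are separable. A $\G$-valued random variable $X$ is \textit{symmetric} if $X$ and $X^{-1}$ have the same law, and \textit{lazy} if $\PP(X=1)\geqslant 1/2$.
\end{definition}

Given $\G$-valued random variables $X_1,\dots,X_n$ and a permutation $\pi$ of $[n]:=\{1,\dots,n\}$, put
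\begin{equation}\label{Enotation}
S^\pi_k:=X_{\pi(1)}\cdots X_{\pi(k)},\qquad
U^\pi_n:=\max_{k\leqslant n}d(1,S^\pi_k),\qquad
\Delta^\pi:=\max_{k\leqslant n}\E\, d(1,S^\pi_k).
\end{equation}
The superscript is dropped when $\pi$ is the identity, and $S_0:=1$. Thus $U_n$ is the maximal variable studied in \cite{KR2}.

\begin{definition}
For $q\in(0,\infty)$, the \textit{reordering constant} $K_{n,q}(\G)$ is the least $K\geqslant1$ such that
\[
\E[(U_n^\pi)^q]^{1/q}\leqslant K\,\E[U_n^q]^{1/q}
\]
for all independent lazy symmetric $\G$-valued variables $X_1,\dots,X_n$ and all $\pi$.
\end{definition}

Is $K_{n,q}(\G)$ bounded independently of $n$ and $\G$, as the constants in \cite{KR2} are? If not, how fast does it grow in the groups that one meets in practice?

\subsection{Motivations}

The moment estimates of \cite{KR2} have two kinds of input. One is the size of the individual steps, which does not depend on their order. The other is a quantile or a lower moment of $U_n$ itself. For independent symmetric vectors in a Banach space, the second input is also insensitive to the order, since L\'evy's inequality \cite[Proposition 2.3]{LT} gives
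\[
\PP(U_n^\pi>t)\leqslant 2\,\PP(\|S_n\|>t)\leqslant 2\,\PP(U_n>t).
\]
This is what allows one to sort the summands, or to split them into classes and treat each class separately. The reordering constant is the price of these operations in a group. It also bounds the effect of deleting factors, because every subproduct is a partial product in some order.

Symmetry alone is too weak a hypothesis here. In $(\mathbb Z/2)^m$ with the Hamming metric every constant is symmetric, and reordering $e_1,e_1,e_2,e_2,\dots,e_m,e_m$ changes $U_{2m}$ from $1$ to $m$. Laziness removes this obstruction in all abelian groups, so the growth found below is due to non-commutativity.

We treat the following metric groups:
\begin{itemize}
\item $\mathrm{Sym}(N)$, with the Hamming metric $d(g,h)=\#\{x:gx\neq hx\}$;
\item $\UU(N)_{\rm op}$, the unitary group with the operator norm distance $\|g-h\|$;
\item $\UU(N)_{\HS}$, the same group with the distance $\|g-h\|_{\HS}$, where $\|A\|_{\HS}^2=\tr A^*A$;
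\item $\mathrm{GL}_N(\mathbb F)$, over a finite or countable field, with $d(g,h)=\rank(g-h)$.
\end{itemize}
Up to normalization, which does not affect $K_{n,q}$, these are the families used to define sofic, MF, hyperlinear and linear sofic groups; see \cite{Th}.

\subsection{Organization and results}

Write $P\approx Q$ if $P/Q$ is bounded above and below by positive constants depending only on $q$. Our main result is that the four families have four different rates.

\begin{utheorem}\label{Tmain}
Let $q\in(0,\infty)$, $n\geqslant2$ and $N\geqslant1$. Every metric group satisfies $K_{n,q}(\G)\leqslant 2n$. Moreover:
\begin{enumerate}
\item $K_{n,q}(\G)\approx1$ if $\G$ is abelian or $\G=\mathrm{Sym}(N)$.
\item $\sup_{N}K_{n,q}(\UU(N)_{\rm op})\approx\log n$.
\item $K_{n,q}(\UU(N)_{\HS})\approx\min(n^{1/3},N^{1/2})$.
\item $K_{n,q}(\mathrm{GL}_N(\mathbb F))\approx\min(n,N)$.
\end{enumerate}
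\end{utheorem}

The example for (2) has dimension exponential in $n$, and we do not determine the dependence on $N$ in that case.

We have not found this question in the literature. L\'evy's inequality has a version for abelian metric groups \cite{KR3}, and the abelian case of (1) is a routine symmetrization in the same spirit. For products of random matrices, Huang, Niles-Weed, Tropp and Ward \cite{HNTW} give concentration bounds in terms of the sizes of the individual factors. Being one-sided, these do not compare two orders. Anshelevich and Nguyen \cite{AN} study permuted products of exponentials $e^{A_{i,n}/n}$ in the regime of the law of large numbers.

Section~\ref{Sreduction} reduces Theorem~\ref{Tmain} to a comparison of $\Delta^\pi$ with $\Delta$, and proves the easy parts (1) and (4). Parts (2) and (3) rest on two-sided estimates by quantities that do not involve the order. The \textbf{first} of these, proved in Section~\ref{Sop}, says that a product of symmetric unitaries has the size of the corresponding sum up to the scale $1/\log n$, and in general no further.

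\begin{utheorem}\label{Top}
Let $n\geqslant2$ and $L:=\lceil\log_2n\rceil$. For independent symmetric variables $X_1,\dots,X_n$ in $\UU(N)_{\rm op}$, not necessarily lazy, put $\Lambda:=\E\|\sum_{k}(X_k-1)\|$.
\begin{enumerate}
\item If $\min(\Lambda,\Delta)\leqslant 1/(32L)$, then $\Lambda/6\leqslant\Delta^\pi\leqslant8\Lambda/3$ for all $\pi$. With no smallness assumption, $\Delta^\pi\leqslant64L\,\Delta$ for all $\pi$.
\item For each $n\geqslant4$ one can choose $N$, independent lazy symmetric $X_k$, and $\pi$ so that, with $C$ an absolute constant,
\[
\Lambda\leqslant\frac{C}{\log n},\qquad U_n\leqslant\frac{C}{\log n}\ \text{ a.s.},\qquad
\PP\big(\|S_n^\pi-1\|=2\big)\geqslant\frac18.
\]
\end{enumerate}
\end{utheorem}

The logarithm is that of triangular truncation, and our dyadic decomposition and use of the Hilbert matrix follow the classical treatment of that operator \cite{KP}. The closest earlier work that we know is by Oswald \cite{Os} and Oswald--Zhou \cite{OZ}. They use triangular truncation of a Gram matrix to study how the order of the equations affects the convergence rate of the Kaczmarz and SOR iterations. Note that the quadratic term in the expansion of $S_n^\pi$ cannot by itself give (2): at the scale $\Lambda=O(1/\log n)$, that term is only $O(1/\log n)$ in mean. We produce an exact eigenvalue $-1$ instead.

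The \textbf{second} estimate is proved in Section~\ref{Shs}. For a positive semidefinite matrix $B$ with eigenvalues $\beta_i$, let $\tau(B):=\sum_i\min(\beta_i,1)$.

\begin{utheorem}\label{Ths}
Let $X_1,\dots,X_n$ be independent variables in $\UU(N)$ such that each $\E X_k$ is positive semidefinite, as happens when they are lazy and symmetric. Put
\[
B:=\sum_{k=1}^n(1-\E X_k),\qquad
V^\pi:=\E\|S_n^\pi-\E S_n^\pi\|_{\HS}^2,\qquad
\Gamma^\pi:=\max_{k\leqslant n}\E\|S_k^\pi-1\|_{\HS}^2.
\]
\begin{enumerate}
\item For every $\pi$,
\[
\frac{\tau(B)}{\min(6n^{2/3},2N)}\leqslant V^\pi\leqslant\E\|S_n^\pi-1\|_{\HS}^2\leqslant\Gamma^\pi\leqslant4\tau(B).
\]
\item The average of $V^\pi$ over all permutations $\pi$ is at least $\tau(B)/6$.
\item For each integer $m\geqslant1$ there are $n=m^2(2m+1)$ independent lazy symmetric real orthogonal matrices of size $N=m^2+1$ with $\Gamma\leqslant12$ and $\tau(B)\geqslant m^2/5$.
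\end{enumerate}
\end{utheorem}

So $\tau(B)$ gives the mean square size of the product both in the worst order and in a random order. A well-chosen order can gain a factor of order $n^{2/3}$, and no more. The last inequality in (1) is a form of Gao's quantum union bound \cite{Gao}, and our proof of it is close to that of O'Donnell and Venkateswaran \cite{OV}. What is new is the converse and its sharpness. The example in (3) uses the familiar fact that a product of slowly turning projections loses little norm (the quantum Zeno effect; see also the planar example in \cite{OZ}).

Finally, consider infinite products. By L\'evy's equivalence \cite{KR2}, almost sure convergence and convergence in probability agree for independent products in a complete metric group. For symmetric variables, convergence does not depend on the order in a Banach space. The same holds in a finite-dimensional Lie group, by Liao's three-series theorem \cite{Li} applied in exponential coordinates. It fails in metric groups.

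\begin{cor}\label{Cconv}
Let $\G$ be either of the following complete separable metric groups:
\begin{enumerate}
\item the unitaries $u$ on $\ell^2$ with $u-1$ compact, in the operator norm;
\item the unitary group of the hyperfinite $\mathrm{II}_1$ factor, in the $2$-norm of its trace.
\end{enumerate}
There are independent lazy symmetric $\G$-valued variables $X_1,X_2,\dots$ and a permutation $\pi$ of $\mathbb N$ such that $X_1\cdots X_n$ converges almost surely, while $X_{\pi(1)}\cdots X_{\pi(n)}$ diverges almost surely.
\end{cor}

\section{Reordering in general metric groups}\label{Sreduction}

Throughout, $r_1,r_2,\dots$ are independent, with $\PP(r_k=0)=1/2$ and $\PP(r_k=1)=\PP(r_k=-1)=1/4$. Call a sequence \textit{elementary} if $X_k=g_k^{r_k}$ for fixed elements $g_k\in\G$. Let $\kappa_n(\G)$ be the least $\kappa\geqslant1$ such that $\Delta^\pi\leqslant\kappa\Delta$ for all elementary sequences of length $n$ and all $\pi$. The aim of this section is the following reduction, together with its first applications.

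\begin{prop}\label{Preduce}
For all metric groups and all $q\in(0,\infty)$, we have $K_{n,q}(\G)\approx\kappa_n(\G)$.
\end{prop}

Appending identity factors shows that $\kappa_n$ is nondecreasing in $n$. In each of our four families it is also nondecreasing in $N$.

The proof needs special cases of the Ottaviani--Skorohod and Hoffmann-J{\o}rgensen inequalities of \cite{KR1,KR2}. We include the short argument.

\begin{lemma}\label{Lmoments}
An elementary sequence satisfies $\PP(U_n>20j\Delta)\leqslant2^{-j}$ for all integers $j\geqslant0$. Moreover, $c_q\Delta\leqslant\E[U_n^q]^{1/q}\leqslant C_q\Delta$, where $c_q,C_q>0$ depend only on $q\in(0,\infty)$.
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. For all $k,l$ we have $\E\,d(S_k,S_l)\leqslant2\Delta$. In particular,
\[
d(1,X_k)\leqslant d(1,g_k)=2\,\E\,d(S_{k-1},S_k)\leqslant4\Delta.
\]
For $t\geqslant0$, let $\sigma_t$ be the first $k$ with $d(1,S_k)>t$. The event $\{\sigma_t=k\}$ is independent of the distances $d(S_k,S_l)=d(1,X_{k+1}\cdots X_l)$, $l\geqslant k$. By Markov's inequality, $\PP(d(S_k,S_n)\leqslant4\Delta)\geqslant1/2$. Summing over the values of $\sigma_{8\Delta}$ gives
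\[
\tfrac12\,\PP(U_n>8\Delta)\leqslant\PP(d(1,S_n)>4\Delta)\leqslant\tfrac14.
\]
Next, if $\sigma_t=k$ then $d(1,S_k)\leqslant t+4\Delta$. If also $U_n>t+20\Delta$, then $\max_{l>k}d(S_k,S_l)>16\Delta$. This last event is independent of $\{\sigma_t=k\}$ and is contained in $\{U_n>8\Delta\}$. Hence
\[
\PP(U_n>t+20\Delta)\leqslant\tfrac12\,\PP(U_n>t).
\]
The tail bound and the upper moment bound follow. For $q\geqslant1$ the lower bound holds because $\E U_n\geqslant\Delta$. For $q<1$, combine the upper bound for the second moment with H\"older's inequality
\[
\Delta\leqslant\E U_n\leqslant\E[U_n^q]^{\alpha/q}\,\E[U_n^2]^{(1-\alpha)/2},\qquad\alpha=\frac{q}{2-q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Preduce}]
Elementary sequences are lazy and symmetric, so Lemma~\ref{Lmoments} gives $\kappa_n\leqslant(C_q/c_q)K_{n,q}$.

Conversely, the law of a lazy symmetric $X_k$ is $\frac12\delta_1+\frac12\nu_k$ for a symmetric probability measure $\nu_k$. We may therefore take $X_k=g_k^{r_k}$, where $g_k$ has law $\nu_k$ and all the $g_k,r_k$ are independent. Given $g=(g_1,\dots,g_n)$ the sequence is elementary, so
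\[
\E[(U_n^\pi)^q\mid g]\leqslant(\kappa_nC_q/c_q)^q\,\E[U_n^q\mid g].
\]
Now take expectations.
\end{proof}

\begin{remark}
The same conditioning compares tails without any integrability assumption. Let $t>0$, and let $\Delta(g)$ be the conditional value of $\Delta$. If $\Delta(g)>2t$, then $\PP(U_n>t\mid g)$ is at least an absolute constant, by Lemma~\ref{Lmoments} and the Paley--Zygmund inequality. Otherwise $\Delta^\pi(g)\leqslant2\kappa_nt$. So for independent lazy symmetric variables and integers $j\geqslant0$,
\[
\PP\big(U_n^\pi>40j\,\kappa_n(\G)\,t\big)\leqslant2^{-j}+C\,\PP(U_n>t),
\]
with $C$ an absolute constant.
\end{remark}

\subsection{Bounded and linear growth}

\begin{proof}[Proof of Theorem~\ref{Tmain}, except for parts (2) and (3)]
In any metric group,
\[
U_n^\pi\leqslant\sum_kd(1,X_k)=\sum_kd(S_{k-1},S_k)\leqslant2nU_n,
\]
which is the general bound. From now on the sequence is elementary.

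Suppose $\G$ is abelian. Write $r_k=\xi_k-\xi_k'$, where all the $\xi_k,\xi'_k,\xi''_k$ are independent and uniform on $\{0,1\}$. For $A\subset[n]$ let $Z:=\prod_{k\notin A}X_k$. Both $Z\prod_{k\in A}g_k^{\xi_k-\xi_k''}$ and $Z\prod_{k\in A}g_k^{\xi'_k-\xi_k''}$ have the law of $S_n$, and the distance between them is $d(1,\prod_{k\in A}X_k)$. Hence $\kappa_n\leqslant2$.

Suppose $\G=\mathrm{Sym}(N)$, and let $D$ be the set of points moved by at least one $g_k$. Clearly $\Delta^\pi\leqslant|D|$. For $x\in D$, let $k$ be the largest index with $g_kx\neq x$. Then $S_nx=S_{k-1}X_kx$. The point $X_kx$ is independent of $S_{k-1}$ and takes no value with probability above $1/2$. So $\PP(S_nx=x)\leqslant1/2$, and $\Delta\geqslant|D|/2$. Again $\kappa_n\leqslant2$, and (1) follows from Proposition~\ref{Preduce}.

In $\mathrm{GL}_N(\mathbb F)$, either all $X_k$ equal $1$ or $U_n\geqslant1$. Thus $U_n^\pi\leqslant NU_n$, which completes the upper bound in (4). For the lower bound let $n=2m$ and $N=2m+1$, and index the matrix units $E_{i,j}$ by $-m\leqslant i,j\leqslant m$. Put
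\[
g_i:=1+E_{-i,0},\qquad g_{m+i}:=1+E_{0,i}\qquad(1\leqslant i\leqslant m).
\]
A product of factors from the first half differs from $1$ in one column only, and a product from the second half in one row only. So $U_n\leqslant2$. In the interleaved product $X_1X_{m+1}X_2X_{m+2}\cdots X_mX_{2m}$, the entry in position $(-i,j)$, for $i,j\in[m]$, is $r_ir_{m+j}$ if $i\leqslant j$ and $0$ otherwise. This triangular block has rank at least $\#\{i:r_ir_{m+i}\neq0\}$, which has mean $m/4$. Hence $\kappa_n\geqslant m/8$, and (4) follows by monotonicity in $n$ and $N$.
\end{proof}

\section{Unitary groups with the operator norm}\label{Sop}

In this section we prove Theorem~\ref{Top} and deduce Theorem~\ref{Tmain}(2).

\subsection{Comparing a product with a sum}

Let $X_1,\dots,X_n$ be independent symmetric unitaries, and $L=\lceil\log_2n\rceil$. For $A\subset[n]$ define
\[
\Lambda(A):=\E\Big\|\sum_{k\in A}(X_k-1)\Big\|,\qquad
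a(A):=\sup_{\lambda\in[-1,1]^A}\E\Big\|\sum_{k\in A}\lambda_k(X_k-1)\Big\|.
\]
The set function $a$ is monotone and subadditive. We claim that
\begin{equation}\label{Econtract}
\Lambda(A)\leqslant a(A)\leqslant2\Lambda(A).
\end{equation}
Indeed, write $X_k-1=-C_k+iH_k$ with $C_k,H_k$ Hermitian. Each $C_k$ is positive semidefinite, so $\|\sum\lambda_kC_k\|\leqslant\|\sum C_k\|$. The $H_k$ are independent and $H_k$ has the law of $-H_k$. So the convex function $\lambda\mapsto\E\|\sum\lambda_kH_k\|$ is constant on the vertices of the cube, and is at most $\E\|\sum H_k\|$. Both $\|\sum C_k\|$ and $\|\sum H_k\|$ are at most $\|\sum(X_k-1)\|$, which proves the claim.

\begin{lemma}\label{Llinear}
Suppose $a(A)\leqslant1/(4L)$, and let $S$ be the product of the $X_k$, $k\in A$, in any fixed order. Then
\[
\tfrac16\,a(A)\leqslant\E\|S-1\|\leqslant\tfrac43\,a(A).
\]
\end{lemma}

\begin{proof}
Put $a:=a(A)$. After relabelling and appending identity factors, $S=X_1\cdots X_{2^L}$. For $0\leqslant l\leqslant L$, let $\mathscr D_l$ be the partition of $[2^L]$ into consecutive intervals of length $2^l$. For an interval $I$ put $D_I:=\big(\prod_{k\in I}X_k\big)-1$, with the factors in increasing order, and define
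\[
a_l:=\sup_{\lambda\in[-1,1]^{\mathscr D_l}}\E\Big\|\sum_{I\in\mathscr D_l}\lambda_ID_I\Big\|.
\]
Thus $a_0=a$. If $I\in\mathscr D_{l+1}$ has left and right halves $I',I''$, then
\begin{equation}\label{Esplit}
D_I=D_{I'}+D_{I''}+D_{I'}D_{I''}.
\end{equation}
Let $\varepsilon_I$ be auxiliary independent uniform signs. With all sums over $I\in\mathscr D_{l+1}$,
\[
\sum_I\lambda_ID_{I'}D_{I''}
=\E_\varepsilon\Big[\Big(\sum_I\varepsilon_I\lambda_ID_{I'}\Big)\Big(\sum_I\varepsilon_ID_{I''}\Big)\Big].
\]
For fixed signs, the two factors on the right depend on disjoint sets of the $X_k$. They are therefore independent, and each has expected norm at most $a_l$. Hence
\begin{equation}\label{Equad}
\E\Big\|\sum_{I\in\mathscr D_{l+1}}\lambda_ID_{I'}D_{I''}\Big\|\leqslant a_l^2,
\end{equation}
and \eqref{Esplit} gives $a_{l+1}\leqslant a_l+a_l^2$.

The numbers $b_l:=a/(1-la)$ satisfy $b_{l+1}-b_l=b_lb_{l+1}\geqslant b_l^2$ for $l<L$. So $a_l\leqslant b_l$ by induction. Now sum \eqref{Esplit} over all intervals of all levels, and use \eqref{Equad} with $\lambda_I=1$:
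\[
\E\Big\|S-1-\sum_k(X_k-1)\Big\|\leqslant\sum_{l<L}b_l^2\leqslant b_L-b_0=\frac{La^2}{1-La}\leqslant\frac a3.
\]
By \eqref{Econtract} we have $a/2\leqslant\Lambda(A)\leqslant a$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Top}(1)]
Suppose first that $\Delta\leqslant1/(32L)$. We show by induction on $k$ that $a([k])\leqslant6\Delta$, the case $k=0$ being trivial. Since $\E\|X_k-1\|\leqslant2\Delta$, the inductive hypothesis gives
\[
a([k])\leqslant a([k-1])+2\Delta\leqslant8\Delta\leqslant1/(4L).
\]
So Lemma~\ref{Llinear} applies to $[k]$, and improves this to $a([k])\leqslant6\,\E\|S_k-1\|\leqslant6\Delta$.

In particular $a([n])\leqslant1/(4L)$. By \eqref{Econtract}, the same is true if $\Lambda\leqslant1/(32L)$. In either case Lemma~\ref{Llinear} applies to every $S_k^\pi$, and yields
\[
\tfrac16\Lambda\leqslant\tfrac16a([n])\leqslant\Delta^\pi\leqslant\tfrac43a([n])\leqslant\tfrac83\Lambda.
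\]
When $\Delta\leqslant1/(32L)$ this also gives $\Delta^\pi\leqslant8\Delta$. Otherwise $\Delta^\pi\leqslant2\leqslant64L\Delta$.
\end{proof}

\subsection{Small rotations whose product has the eigenvalue $-1$}

For a real unit vector $v$, let $R_v(\theta):=1+(e^{i\theta}-1)vv^T$. This is a one-parameter group of unitaries.

\begin{lemma}\label{Leigen}
Let $v_1,\dots,v_s$ be linearly independent real unit vectors. Suppose the matrix $J$ with entries $J_{kj}:=\sgn(j-k)\,v_k^Tv_j$ is nonzero. Then for some $\theta\in(0,2/\|J\|]$, the product $R_{v_1}(\theta)\cdots R_{v_s}(\theta)$ has the eigenvalue $-1$.
\end{lemma}

\begin{proof}
Take $\theta:=2\arctan(1/\|J\|)$. Since $J$ is real and antisymmetric, there is a nonzero $c\in\mathbb C^s$ with $Jc=-i\|J\|c=-i\cot(\theta/2)\,c$. Define
\[
x_k:=\frac12\Big(\sum_{j>k}c_jv_j-\sum_{j\leqslant k}c_jv_j\Big)\qquad(0\leqslant k\leqslant s).
\]
For $k\geqslant1$,
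\[
v_k^Tx_k=\frac{(Jc)_k-c_k}{2}=-\frac{1+i\cot(\theta/2)}{2}\,c_k=\frac{c_k}{e^{i\theta}-1}.
\]
Therefore $R_{v_k}(\theta)x_k=x_k+c_kv_k=x_{k-1}$. The product thus sends $x_s$ to $x_0=-x_s$, and $x_s\neq0$ by linear independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Top}(2)]
Appending an identity factor if necessary, we may assume $n=2m$ with $m\geqslant2$. It is convenient to label the variables so that the natural order is the bad one.

Let $H$ be the $m\times m$ matrix with zero diagonal and $H_{ij}=1/(4(i-j))$ for $i\neq j$. Hilbert's inequality \cite{MV} states that $\|4H\|\leqslant\pi$. So $\left(\begin{smallmatrix}1&H\\H^T&1\end{smallmatrix}\right)$ is positive definite. Hence there are linearly independent $v_1,\dots,v_{2m}\in\R^{2m}$ such that the vectors of odd index are orthonormal, those of even index are orthonormal, and $v_{2i-1}^Tv_{2j}=H_{ij}$. Their matrix $J$ satisfies
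\[
J_{2i-1,2j}=-\frac1{4|i-j|}\quad(i\neq j),\qquad J_{2i-1,2i}=0.
\]
For $\rho\in\{-1,0,1\}^n$, let $J_\rho$ be the principal submatrix of $J$ on the support of $\rho$. Test it against the indicator vectors of the odd and even parts of this support, each of norm at most $\sqrt m$. This gives
\[
\|J_\rho\|\geqslant F(\rho):=\frac1{4m}\sum_{i\neq j}\frac{|\rho_{2i-1}\rho_{2j}|}{|i-j|}.
\]
The maximum of $F$ is $h:=\frac12\sum_{j=2}^m\frac1j$, which is at least an absolute constant times $\log n$. For $r=(r_1,\dots,r_n)$ we have $\E F(r)=h/4$. So the set $\mathscr R:=\{\rho:F(\rho)\geqslant h/8\}$ satisfies $\PP(r\in\mathscr R)\geqslant1/8$.

For $\rho\in\mathscr R$, let $\theta_\rho\leqslant16/h$ be the angle that Lemma~\ref{Leigen} provides for the subsequence $(v_k:\rho_k\neq0)$. Define
\[
g_k:=\bigoplus_{\rho\in\mathscr R}R_{v_k}(\rho_k\theta_\rho),\qquad
X_k:=g_k^{r_k}=\bigoplus_{\rho\in\mathscr R}R_{v_k}(r_k\rho_k\theta_\rho).
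\]
If $r\in\mathscr R$, the summand of $X_1\cdots X_n$ indexed by $\rho=r$ is the ordered product of the $R_{v_k}(\theta_r)$ with $r_k\neq0$. It has the eigenvalue $-1$. Thus $\|X_1\cdots X_n-1\|=2$ with probability at least $1/8$.

Now list the odd indices first and the even indices afterwards. By orthonormality, a product of distinct $X_k$ with indices of one parity is within $16/h$ of the identity. So in this order every partial product is within $32/h$ of the identity. For the same reason $\|\sum_k(X_k-1)\|\leqslant32/h$. Relabelling so that this order comes first completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}(2)]
Theorem~\ref{Top}(1) gives $\kappa_n\leqslant64L$ for all $N$. For $n\geqslant4$, the sequence just constructed is elementary, with $\Delta\leqslant C/\log n$ and $\Delta^\pi\geqslant1/4$. For $n<4$ use $\kappa_n\geqslant1$. Now apply Proposition~\ref{Preduce}.
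\end{proof}

\section{Unitary groups with the Hilbert--Schmidt norm}\label{Shs}

Here we prove Theorem~\ref{Ths}, and then Theorem~\ref{Tmain}(3) and Corollary~\ref{Cconv}. Inequalities between matrices refer to the semidefinite order. We begin with two standard properties of $\tau$.

\begin{lemma}\label{Ltau}
Let $B,B'\geqslant0$.
\begin{enumerate}
\item If $0\leqslant P\leqslant1$, then $\tau(B)\leqslant\tr(1-P)+\tr(BP)$. Equality holds for some orthogonal projection $P$.
\item $\tau(B)\leqslant\tau(B+B')\leqslant\tau(B)+\tau(B')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an eigenbasis of $B$, the right side of (1) is $\sum_i(1-P_{ii}+\beta_iP_{ii})\geqslant\sum_i\min(\beta_i,1)$. Equality holds for the spectral projection of $B$ on $[0,1]$. So $\tau$ is a minimum of nondecreasing functions of $B$, which gives the first inequality in (2).

For the second, take optimal projections $P,P'$ for $B,B'$, and let $P''$ project onto the intersection of their ranges. Then $P''\leqslant P$, $P''\leqslant P'$ and $\tr(1-P'')\leqslant\tr(1-P)+\tr(1-P')$. Apply (1) to $B+B'$ and $P''$.
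\end{proof}

\subsection{Two-sided bounds}

Under the hypotheses of Theorem~\ref{Ths}, put
\[
T_k:=\E X_k,\qquad B_k:=1-T_k,\qquad Q_k:=T_k\cdots T_1=(\E S_k)^*,\qquad V_k:=\tr(1-Q_kQ_k^*),
\]
with $Q_0=1$. Write $B_A:=\sum_{k\in A}B_k$. Since $S_k$ is unitary,
\begin{equation}\label{Etrace}
\E\|S_k-1\|_{\HS}^2=2\re\tr(1-Q_k),\qquad V=V_n.
\end{equation}
We have $0\leqslant T_k\leqslant1$, and so $0\leqslant B_k\leqslant1-T_k^2\leqslant1$. Consequently $w_k:=\|B_k^{1/2}Q_{k-1}\|_{\HS}$ satisfies
\begin{equation}\label{Eloss}
w_k^2=\tr(B_kQ_{k-1}Q_{k-1}^*)\leqslant V_k-V_{k-1}.
\end{equation}
In particular $V_k$ is nondecreasing and $\sum_kw_k^2\leqslant V$. Also, Lemma~\ref{Ltau}(1) with $P=Q_kQ_k^*$ gives
\begin{equation}\label{Etest}
\tau(B_A)\leqslant V+\tr(B_AQ_kQ_k^*)\qquad(A\subset[n],\ 0\leqslant k\leqslant n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Ths}(1)]
As $B$ does not depend on the order, we may take $\pi$ to be the identity. The two middle inequalities are clear.

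For the last one, fix a unit vector $x$ and $l\leqslant n$. Put $x_k:=Q_kx$ and $\alpha:=\re\langle x-x_l,x\rangle\in[0,2]$. From $B_k\leqslant1-T_k^2$ we get
\[
\sum_{k\leqslant l}\langle B_kx_{k-1},x_{k-1}\rangle\leqslant1-\|x_l\|^2=2\alpha-\|x-x_l\|^2\leqslant2\alpha.
\]
Since $x-x_l=\sum_{k\leqslant l}B_kx_{k-1}$, the Cauchy--Schwarz inequality gives $\alpha\leqslant(2\alpha)^{1/2}\langle Bx,x\rangle^{1/2}$. Thus $\alpha\leqslant2\min(\langle Bx,x\rangle,1)$. Summing over an eigenbasis of $B$ and using \eqref{Etrace}, we obtain $\Gamma\leqslant4\tau(B)$.

For the first inequality, cut $[n]$ into $\lceil n/m\rceil$ intervals of length at most $m$. Let $I$ be one of them, with first element $s+1$. For $k\in I$,
\[
Q_s=Q_{k-1}+\sum_{s<j<k}B_jQ_{j-1}.
\]
All the $B_j^{1/2}$ are contractions, so
\[
\|B_k^{1/2}Q_s\|_{\HS}^2\leqslant\Big(\sum_{s<j\leqslant k}w_j\Big)^2\leqslant m\sum_{j\in I}w_j^2.
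\]
Summing over $k\in I$ and using \eqref{Etest} gives $\tau(B_I)\leqslant V+m^2\sum_{j\in I}w_j^2$. By subadditivity of $\tau$,
\[
\tau(B)\leqslant\big(\lceil n/m\rceil+m^2\big)V.
\]
The choice $m=\lceil n^{1/3}\rceil$ yields $\tau(B)\leqslant6n^{2/3}V$.

It remains to show $\tau(B)\leqslant2NV$. If $V>1/2$, this holds because $\tau(B)\leqslant N$. If $V\leqslant1/2$, then $Q_kQ_k^*\geqslant1/2$ for every $k$. So $\tr B_k\leqslant2w_k^2$, and $\tau(B)\leqslant\tr B\leqslant2V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ths}(2)]
Let $\pi$ be uniformly random, and define $Q_k^\pi,V_k^\pi$ as above for the reordered sequence. Put $\overline V:=\E_\pi V^\pi$. We may assume $\overline V\leqslant\tau(B)/2$.

Fix an integer $k$ with $0\leqslant k\leqslant n/2$, and let $A:=\{\pi(k+1),\dots,\pi(n)\}$. The set $\{\pi(1),\dots,\pi(n-k)\}$ has the same law as $A$, and the two sets cover $[n]$. So $\E_\pi\tau(B_A)\geqslant\tau(B)/2$ by Lemma~\ref{Ltau}(2).

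Given $\pi(1),\dots,\pi(k)$, the matrix $Q_k^\pi$ is fixed and $\pi(k+1)$ is uniform on $A$. By \eqref{Eloss} and \eqref{Etest},
\[
\E_\pi[V^\pi_{k+1}-V^\pi_k]\geqslant\frac1n\,\E_\pi\tr\big(B_AQ_k^\pi(Q_k^\pi)^*\big)\geqslant\frac1n\Big(\frac{\tau(B)}2-\overline V\Big).
\]
There are at least $n/2$ such values of $k$. Summing over them gives $\overline V\geqslant\frac12\big(\frac12\tau(B)-\overline V\big)$, that is, $\overline V\geqslant\tau(B)/6$.
\end{proof}

\subsection{Slowly turning reflections}

\begin{proof}[Proof of Theorem~\ref{Ths}(3)]
Let $e_0,e_1,\dots,e_{m^2}$ be the standard basis of $\R^N$, and put $\varphi:=m^{-3/2}$. Define
\[
v_{j,i}:=\cos(i\varphi)\,e_0+\sin(i\varphi)\,e_j\qquad(1\leqslant j\leqslant m^2,\ 0\leqslant i\leqslant m).
\]
The $j$th \textit{block} is the list of $2m+1$ vectors
\[
v_{j,0},\ v_{j,1},\ \dots,\ v_{j,m-1},\ v_{j,m},\ v_{j,m-1},\ \dots,\ v_{j,0}.
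\]
Concatenate the blocks into a list $u_1,\dots,u_n$. Let $g_k:=1-2u_ku_k^T$ and $X_k:=g_k^{r_k}$. Then $T_k=1-u_ku_k^T$ and $B_k=u_ku_k^T$.

Each $T_k$ in block $j$ is the identity on the orthogonal complement of the plane spanned by $e_0,e_j$. Within that plane it projects onto a line. The first and last of these lines are $\R e_j$, and consecutive lines make the angle $\varphi$. So the product over block $j$ kills $e_0$, multiplies $e_j$ by $\cos^{2m}\varphi$, and fixes the other basis vectors. Since $1-\cos^{2m}\varphi\leqslant m\varphi^2=m^{-2}$, a product $Z$ of distinct complete blocks satisfies
\[
\tr(1-Z)\leqslant1+m^2\cdot m^{-2}=2.
\]
Every $Q_k$ has the form $WZ$, where $Z$ is such a product and $W$ is a contraction with $\rank(1-W)\leqslant2$. Hence
\[
\tr(1-Q_k)=\tr(1-Z)+\tr\big((1-W)Z\big)\leqslant2+4,
\]
and $\Gamma\leqslant12$ by \eqref{Etrace}.

The compression of $B=\sum_ku_ku_k^T$ to $e_0^\perp$ is a multiple of the identity. As $\sin t\geqslant5t/6$ on $[0,1]$, the multiple is at least
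\[
\sum_{i=1}^m\sin^2(i\varphi)\geqslant\frac{25}{36}\,\varphi^2\,\frac{m^3}3>\frac15.
\]
By the min-max principle, $B$ has at least $m^2$ eigenvalues above $1/5$. So $\tau(B)\geqslant m^2/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}(3)]
For an elementary sequence, Lemma~\ref{Lmoments} gives
\[
\Delta^\pi\leqslant(\Gamma^\pi)^{1/2}\leqslant\E[(U_n^\pi)^2]^{1/2}\leqslant C_2\Delta^\pi.
\]
By Theorem~\ref{Ths}(1), $\Gamma^\pi\leqslant4\min(6n^{2/3},2N)\,\Gamma$. So $\kappa_n$ is at most an absolute constant times $\min(n^{1/3},N^{1/2})$.

Conversely, let $m$ be the largest positive integer with $3m^3\leqslant n$ and $m^2+1\leqslant N$. If there is none, then $\min(n^{1/3},N^{1/2})<2$ and the bound $\kappa_n\geqslant1$ suffices. Otherwise the elementary sequence above has $\Gamma\leqslant12$, while Theorem~\ref{Ths}(2) provides an order with
\begin{equation}\label{Ebad}
\Gamma^\pi\geqslant V^\pi\geqslant m^2/30.
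\end{equation}
Thus $\kappa_n$ is at least an absolute constant times $m$. Proposition~\ref{Preduce} finishes the proof.
\end{proof}

\subsection{Infinite products}

\begin{proof}[Proof of Corollary~\ref{Cconv}]
For every $N$, the first group contains $\UU(N)_{\rm op}$ isometrically. The second contains $\UU(N)$ with the metric $N^{-1/2}\|g-h\|_{\HS}$.

We claim that there is $c>0$ with the following property. For each $j$ there is a finite elementary sequence in $\G$ whose maximal variable $U^{(j)}$ has mean at most $2^{-j}$, and whose full product in some other order is at distance at least $c$ from $1$ with probability at least $c$.

For the first group this is Theorem~\ref{Top}(2). For the second, take the sequence of Theorem~\ref{Ths}(3) with $m$ large. In the normalized metric, Lemma~\ref{Lmoments} bounds the mean of its maximal variable by a constant times $1/m$. In the order given by \eqref{Ebad}, the squared distance of the full product from $1$ has mean at least $m^2/(30N)\geqslant1/60$. That squared distance is at most $4$, so it is at least $1/120$ with probability at least $1/480$. This proves the claim.

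Concatenate independent copies of these sequences, for $j=1,2,\dots$. Almost surely $\sum_jU^{(j)}<\infty$. Two partial products that both include the first $j-1$ sequences are at distance at most $2\sum_{i\geqslant j}U^{(i)}$. So the partial products are almost surely Cauchy, and they converge.

Now put each finite sequence in its bad order. By the second Borel--Cantelli lemma, almost surely infinitely many of them have product at distance at least $c$ from $1$. By invariance of the metric, the reordered partial products are then not Cauchy.
\end{proof}

\end{document}
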